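# Pessimism Meets Private Information: The Sample Complexity of Optimal Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model of dynamic mechanism design, each agent privately observes a state that persists over time and responds to past allocations. We study a seller who does not know these dynamics and must learn a mechanism from offline trajectories. We show that polynomially many trajectories suffice to come within $\varepsilon$ of the revenue of the best history-dependent mechanism. The learned mechanism asks each agent for his own dynamics and his current state. It is exactly truthful and individually rational for every data set. Its revenue guarantee requires the data to cover only unilateral deviations from the comparator, and covering the comparator's own trajectories is provably not enough. For well-covered data we determine the optimal dependence on the accuracy. Up to logarithms, the sample complexity is $\varepsilon^{-4}$ with one agent and $\varepsilon^{-6}$ with two or more.

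## 1 Introduction

A customer who subscribes to a service knows something today about what it will be worth to him tomorrow, and what he receives today may change that value. Dynamic mechanism design asks how to sell to such customers (Courty and Li, 2000; Bergemann and Välimäki, 2010; Pavan et al., 2014). Its solutions depend on the laws that govern the customers' private states, and a seller rarely knows these laws.

Lyu et al. (2022) proposed replacing this knowledge with offline reinforcement learning (RL). From $K$ trajectories they learn a dynamic VCG mechanism that is efficient, individually rational and truthful up to errors of order $K^{-1/3}$. In their model the seller observes the state, and the target is one particular mechanism. Their guarantees on welfare and seller utility also assume honest reports, although honesty is only approximately optimal.

We ask whether the seller can learn the *best* dynamic mechanism when the states are *private* and the agents respond *exactly* to their incentives, and how much data this takes. Persistent information creates a difficulty that static auctions do not have. A sample of a static valuation reveals the preferences of the sampled type. The preferences of a dynamic type depend on its expectations about the future, which the data reveal only with noise. An arbitrarily small estimation error can therefore change what an agent chooses, and his choice changes the problem faced by everyone else.

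**Related Works.** Qiu et al. (2022) and Leon and Etesami (2025) learn dynamic VCG mechanisms online, again with public states. Optimal dynamic mechanisms for known laws are studied by Kakade et al. (2013), Pavan et al. (2014), Papadimitriou et al. (2016) and Ashlagi et al. (2016).

Learning static auctions from samples was formalized by Cole and Roughgarden (2014). For bounded single-parameter values, the dependence on the accuracy is $\varepsilon^{-2}$ (Guo et al., 2019). Gonczarowski and Weinberg (2021) and Brustle et al. (2020) learn nearly optimal, approximately truthful multi-item auctions. Jehiel et al. (2012) show that exact Bayesian incentives can be fragile under small changes in beliefs.

Our construction borrows several ideas from the static literature. Matching types to *surrogate* reports is due to Hartline et al. (2011) and Bei and Huang (2011). Daskalakis and Weinberg (2012) and Rubinstein and Weinberg (2015) combined it with a small price discount, a device usually attributed to Nisan. Entropy regularization of the matching comes from Dughmi et al. (2017) and Cai et al. (2021). All these reductions know the valuation of each type.

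From offline RL we take pessimism (Jin et al., 2021) and unilateral coverage (Cui and Du, 2022). Asking agents for distributional information appears in Azar et al. (2012).

**Our Contributions.** We give, to our knowledge, the first sample complexity bounds for revenue-optimal dynamic mechanisms with persistent private states and unknown dynamics. The bounds are polynomial in the horizon and the number of agents. They need no regularity, single-crossing or separability assumption.

We also prove lower bounds that match our upper bounds for well-covered data. The minimax revenue loss is $\tilde\Theta(K^{-1/4})$ with one agent and $\tilde\Theta(K^{-1/6})$ with several. Both lower bounds hold when the only unknown is the bias of one coin.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Shannon entropy of $\pi$ is $\mathrm{Ent}(\pi)$. A tilde on asymptotic notation hides logarithmic factors.

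## 2 Background and Preliminaries

**Episodic MDPs with Private States.** There are $n$ agents and $H$ steps. The type space $\Theta$ and the allocation space $\mathcal A$ are finite, and $\mathcal A$ contains a null allocation $\bot$. The *law* $P_i$ of agent $i$ generates his types by
$$\theta_{i,1}\sim P_{i,0},\qquad \theta_{i,h+1}\sim P_{i,h}(\cdot\mid\theta_{i,h},a_{i,h}).$$
These draws are independent across agents. We count the initial draw as transition $0$, and write $P=(P_1,\dots,P_n)$.

At step $h$ agent $i$ earns $r_{i,h}(\theta_{i,h},a_{i,h},\theta_{i,h+1})\in[0,1]$, which is zero if $a_{i,h}=\bot$. The functions $r_{i,h}$ are known. Unknown random rewards can be modeled as a component of the next type.

The array of all allocations must lie in a known nonempty set $\mathcal X\subseteq\mathcal A^{n\times H}$ that is closed under replacing entries by $\bot$. This covers combinatorial auctions and inventory constraints across time.

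**Interaction.** The mechanism is announced in advance. At step $h$ each agent sees his type, and then either sends a message or quits. An agent who quits receives $\bot$ and pays nothing from then on. Each agent observes his own allocations and payments, and any signals the mechanism sends him. His utility is his total reward minus his total payment. Agent $i$ knows $P_i$ but need not know the other laws.

### 2.1 The Optimal Dynamic Mechanism

Our benchmark is a seller who knows $P$.

**Definition 2.1 (Direct mechanism).** A direct mechanism $M$ collects a report $\sigma_{i,h}\in\Theta$ from each agent at each step. It draws feasible allocations from a distribution that may depend on all reports so far and all past allocations. The *view* of agent $i$ at step $h$ is $\omega=(\sigma_{i,1},a_{i,1},\dots,\sigma_{i,h-1},a_{i,h-1})$, and he pays $p_i(\omega,\sigma_{i,h})\in[-B,B]$.

We call $M$ *$\gamma$-incentive compatible ($\gamma$-IC) under $P$* if, when the others report honestly, no strategy of misreporting or quitting raises an agent's expected utility by more than $\gamma$.

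Here $B\ge1$ is a parameter, and we set $R=H(B+2)$. By the revelation principle (Myerson, 1986), $0$-IC direct mechanisms attain the revenue of every Bayes–Nash equilibrium of every mechanism with per-step payments in $[-B,B]$.

A learning seller does not know the laws, so they are part of the agents' private information. A learned mechanism therefore lets each agent report his law together with his first type.

**Definition 2.2 (Truthfulness).** A learned mechanism is *truthful at $P$* if the following holds for every agent. When all other agents report their laws and types honestly and never quit, doing the same maximizes his expected utility over all strategies.

Quitting is a strategy, so truthfulness includes individual rationality at every step. If a mechanism is truthful at every $P$, honesty is an equilibrium whatever the agents believe about each other's laws.

**Performance Metrics.** Let $\mathrm{Rev}(M;P)$ be the expected total payment under honest reporting. Let $\mathrm{OPT}(P)$ be its maximum over direct mechanisms that are $0$-IC under $P$, and put
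$$\mathrm{SubOpt}(M;P)=\mathrm{OPT}(P)-\mathrm{Rev}(M;P).$$
Reports of laws cannot replace data. An agent would understate his prospects if his prices were computed from his own report.

### 2.2 Offline Data

**Assumption 2.3 (Model class).** For each $i$ and $h$, there are a known context map $c_{i,h}:\Theta\times\mathcal A\to[m]$ and a known kernel $G_{i,h}$ such that
$$P_{i,h}(\theta'\mid\theta,a)=\sum_{z\in[d]}q_{i,h}\bigl(z\mid c_{i,h}(\theta,a)\bigr)\,G_{i,h}(\theta'\mid\theta,a,z).$$
The shock distributions $q_{i,h}$ are unknown. Transition $0$ has a single context.

Taking $c=(\theta,a)$ and $z=\theta'$ allows arbitrary laws. In structured models, such as a known recursion driven by unknown noise, $m$ and $d$ can be far smaller than $|\Theta|$.

The data consist of $K$ i.i.d. trajectories from an arbitrary behavior policy, with their true contexts and shocks recorded. Let $\mu_{i,h}(c)$ be the probability of context $c$ for agent $i$ at step $h$. Let $\mu_{\min}$ be the minimum of these probabilities over all contexts in use.

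**Definition 2.4 (Unilateral coverage).** For a direct mechanism $M$, let $C(M)$ be the least $C$ with the following property. Under $P$, when one agent follows any reporting strategy and the rest are honest, agent $j$ has context $c$ at step $h$ with probability at most $C\mu_{j,h}(c)$, for all $j,h,c$.

The coefficient compares single-agent marginals, so it does not require coverage of joint type profiles.

## 3 Offline RL for Optimal Mechanisms

The learner first finds an approximately incentive compatible base mechanism in an estimated model. It then lets each agent buy surrogate reports for that mechanism. Given a target accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$, set
$$\eta=\frac{\varepsilon}{18nR},\qquad \Lambda=\log(|\Theta|+1),\qquad \iota=\log\frac{4nHmd}{\delta},$$
$$\tau=\frac{\eta^2}{\Lambda},\qquad \xi=\frac{\eta\tau}{2HR},\qquad \zeta=\frac{\eta^2}{nH},\qquad \beta=1-\zeta.$$

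### 3.1 Pessimistic Kernels and the Base Mechanism

For a context observed $N$ times, with empirical shock distribution $\hat q$, let $\underline q=(\hat q-\sqrt{\iota/N})_+$. Let $\underline q=0$ if $N=0$. Substituting $\underline q$ in Assumption 2.3 gives substochastic kernels $\underline P_{i,h}$. Denote their missing mass by $\Gamma_{i,h}(\theta,a)$.

A law is *admissible* if it dominates $\underline P_i$ entrywise. Fix an admissible profile $\hat P$, such as the plug-in estimate.

Under an admissible law $P_i$, mark a transition from $(\theta,a)$ to $\theta'$ as *leaked* with probability
$$1-\underline P_{i,h}(\theta'\mid\theta,a)/P_{i,h}(\theta'\mid\theta,a).$$
A transition of probability zero counts as leaked. Under every admissible law, unleaked transitions follow $\underline P_{i,h}$ and a leak has probability $\Gamma_{i,h}$.

Let $\lambda(M)$ be the largest probability that some transition of some agent leaks, when one agent follows any reporting strategy in $M$ and the rest are honest. It depends on the laws only through $\underline P$, so the learner can compute it. We call $M$ *certified* in the following cases:

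- $n=1$ and $\lambda(M)\le\eta^2$;
- $n\ge2$ and $\lambda(M)\le\eta^2\zeta\xi$;
- $n\ge2$ and $\Gamma\le\xi/H$ everywhere.

The *base mechanism* $\hat M$ maximizes $\mathrm{Rev}(\cdot\,;\hat P)$ over certified direct mechanisms that are $4R\eta^2$-IC under $\hat P$. This set is compact. If it is empty, the learner allocates nothing and charges nothing.

For $n=1$, the learned mechanism multiplies the prices of $\hat M$ by $1-\eta$. It computes an optimal strategy against these prices for the reported law, and plays that strategy on the reported types. The rest of this section treats $n\ge2$.

### 3.2 Soft Policies and Surcharges

Fix an agent and drop his index. Let $\kappa(a\mid\omega,\sigma)$ be the conditional distribution of his allocation in $\hat M$ given his view and report, when the others have laws $\hat P$ and are honest. It does not depend on his strategy. Define it arbitrarily on null events, and let $\kappa(\omega)$ be the product of these probabilities along $\omega$.

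For a view $\omega$ at step $h$ and a report $\sigma=\sigma_h$, define
$$\nu(\omega,\sigma)=\hat P_0(\sigma_1)\prod_{t<h}\hat P_t(\sigma_{t+1}\mid\sigma_t,a_t),\qquad \nu(\omega)=\sum_\sigma\nu(\omega,\sigma).$$
From now on only views and reports with $\nu>0$ are available.

Given surcharges $\alpha(\omega,\sigma)\ge0$ and removal probabilities $\phi(\omega)\in[0,1]$, consider the following *one-agent problem*. At each step the agent is removed with probability $\phi(\omega)$ and, independently, cut off with probability $1-\beta^{n-1}$. Either event ends the problem.

Otherwise he chooses a distribution $\pi$ over the available reports and an option $\mathsf{exit}$, and receives a bonus $\tau\,\mathrm{Ent}(\pi)$. If $\mathsf{exit}$ is drawn, the problem ends. If $\sigma$ is drawn, he pays $(1-\eta)p(\omega,\sigma)+\alpha(\omega,\sigma)$ and receives $a\sim\kappa(\cdot\mid\omega,\sigma)$. Here $p$ is the payment rule of $\hat M$.

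Under a law $P$, the solution is given by $V^P=0$ after step $H$, by $Q^P(\theta,\omega,\mathsf{exit})=0$, and by
$$Q^P(\theta,\omega,\sigma)=-(1-\eta)p(\omega,\sigma)-\alpha(\omega,\sigma)+\mathbb E_{a\sim\kappa,\ \theta'\sim P_h}\Bigl[r_h+\beta^{n-1}\bigl(1-\phi(\omega')\bigr)V^P(\theta',\omega')\Bigr],$$
$$V^P(\theta,\omega)=\tau\log\sum_{o}e^{Q^P(\theta,\omega,o)/\tau},\qquad \pi^P(o\mid\theta,\omega)\propto e^{Q^P(\theta,\omega,o)/\tau}. \tag{1}$$
Here $\omega'=(\omega,\sigma,a)$, and $o$ ranges over the available reports and $\mathsf{exit}$. Write $\hat\pi=\pi^{\hat P}$.

The largest probability of a future leak is given by $W=0$ after step $H$ and
$$W(\theta,\omega)=\max_\sigma\ \mathbb E_{a\sim\kappa}\Bigl[\Gamma_h(\theta,a)+\sum_{\theta'}\underline P_h(\theta'\mid\theta,a)\,W(\theta',\omega')\Bigr].$$
Step $h$ is *risky* if the transition into $\theta_h$ leaked or if $W(\theta_h,\omega)>\xi$.

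Now run $\hat\pi$ under $\hat P$, with removals, without cut-offs, and with the allocations fixed to those listed in $\omega$. Define two probabilities:

- $L(\omega,\sigma)$ is the probability of drawing the reports in $\omega$ followed by $\sigma$.
- $F(\omega)$ is the probability of drawing the reports in $\omega$ and having step $h$ be the first risky step. It is evaluated before the removal at $\omega$.

**Lemma 3.1.** There exist $\alpha$ and $\phi$ such that, for all $\omega$ and $\sigma$,
$$L(\omega,\sigma)\le\nu(\omega,\sigma),\quad\text{with equality if }\alpha(\omega,\sigma)>0,\qquad 1-\phi(\omega)=\frac{1}{\max\{1,\ F(\omega)/(\zeta\nu(\omega))\}}.$$

The learner fixes such $\alpha$ and $\phi$ for each agent. They depend on the data and on no agent's report.

### 3.3 The Learned Mechanism

The mechanism simulates $\hat M$. At each step, each agent has a view in the simulation and produces an *output* in $\Theta\cup\{\mathsf{flag}\}$.

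> **Algorithm 1.** Each agent reports a law $\tilde P_i$ and is made *live* independently with probability $\chi=e^{-\eta}\beta^H$. At step $h$, after the types $\tilde\theta_i$ are reported:
>
> 1. Remove each live agent with probability $\phi_i(\omega_i)$, and remove any agent who quits. For each agent still live, draw $\sigma_i\sim\pi^{\tilde P_i}(\cdot\mid\tilde\theta_i,\omega_i)$. Use $\tilde P_i$ and his reported types to mark whether the step is risky.
> 2. The output of agent $i$ is $\mathsf{flag}$ if $\tilde P_i$ is inadmissible, or if he is live and the step is risky. Otherwise it is $\sigma_i$ if he is live and $\sigma_i\ne\mathsf{exit}$. In all remaining cases it is drawn from the *filler* distribution (2).
> 3. An agent is cut off, and ceases to be live, if *another* agent's output is $\mathsf{flag}$. Each agent still live is told $\sigma_i$ and receives his entropy bonus. If $\sigma_i=\mathsf{exit}$, he ceases to be live. Otherwise he pays $(1-\eta)p_i(\omega_i,\sigma_i)+\alpha_i(\omega_i,\sigma_i)$.
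> 4. If nobody is live, allocate $\bot$ from now on. Otherwise give $\hat M$ the report $\sigma_i$ for each live agent and the output of every other agent. Live agents receive the allocations chosen by $\hat M$, and the others receive $\bot$.
>
> Once an agent has output $\mathsf{flag}$, only he can be live, and he produces no more outputs. At later steps the output of each other agent $j$ is drawn directly. It is $\mathsf{flag}$ with probability $\zeta$, and $\sigma$ with probability $\beta\nu_j(\omega_j,\sigma)/\nu_j(\omega_j)$.

To define the filler, consider an honest agent with an admissible law $\tilde P$, who is not cut off and receives the allocations listed in $\omega$. Let $x(\omega,o)$ be the probability that he outputs the reports in $\omega$ and then $o$, without using the filler. Put
$$x^*(\omega,\sigma)=\beta^h\nu(\omega,\sigma),\qquad x^*(\omega,\mathsf{flag})=\zeta\beta^{h-1}\nu(\omega),$$
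$$\mathrm{filler}(o\mid\omega)\ \propto\ x^*(\omega,o)-x(\omega,o). \tag{2}$$
Lemma A.4 shows that these weights are nonnegative. If they all vanish, any available report may be used. The allocations are feasible because they are obtained from those of $\hat M$ by inserting $\bot$.

## 4 Main Results

Let $M^{\rm out}$ denote the learned mechanism.

**Theorem 4.1 (Upper bounds).** For every data set, $M^{\rm out}$ is truthful at every profile of laws. Under Assumption 2.3, with probability at least $1-\delta$,
$$\mathrm{Rev}(M^{\rm out};P)\ge\mathrm{Rev}(M;P)-\varepsilon$$
for every direct mechanism $M$ that is $0$-IC under $P$ and for which one of the following holds:

1. $n=1$ and $K\ge 32\,H^2d^2\iota\, m\,C(M)\,\eta^{-4}$.
2. $n\ge2$ and $K\ge 32\,H^4R^2\Lambda^2d^2\iota\,\mu_{\min}^{-1}\,\eta^{-6}$.
3. $n\ge2$ and $K\ge128\,n^4H^6R^2\Lambda^2d^2\iota\, m\,C(M)\,\eta^{-14}$.

In particular, $\mathrm{SubOpt}(M^{\rm out};P)\le\varepsilon$ in case 2.

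*Proof.* See Appendix A. ∎

**Theorem 4.2 (Lower bounds).** There is a constant $c>0$ such that the following holds for $n\in\{1,2\}$ and all large $K$. There is an environment with $H=1$, $m=1$, $d=2$ and $|\Theta|,|\mathcal A|\le K$, together with two profiles of laws, that defeats every learner. Under one of the two profiles $P$, with probability at least $1/3$, the learned mechanism either is not truthful at $P$ or has
$$\mathrm{SubOpt}\ \ge\ \begin{cases}c\,K^{-1/4}&\text{if } n=1,\\ c\,K^{-1/6}/\log^2K&\text{if } n=2.\end{cases}$$

**Proposition 4.3 (On-path coverage is insufficient).** There is an environment with one agent, two laws and a behavior policy with the following properties. Under each law, every type–allocation pair used by an optimal mechanism has probability at least $1/6$ in the data. Yet for every $K$ and every learner, under one of the laws and with probability at least $1/2$, the learned mechanism is not truthful or has $\mathrm{SubOpt}\ge1/12$.

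*Proofs.* See Appendix B. ∎

**Dependence on $K$.** When $m=1$ we have $\mu_{\min}=C(M)=1$. Theorem 4.1 then gives losses $\tilde O(K^{-1/4})$ and $\tilde O(K^{-1/6})$ on the instances of Theorem 4.2, so both exponents are optimal. By the revelation principle, the one-agent lower bound applies to any announced mechanism facing a best-responding agent. The two-agent bound applies to any equilibrium in which each strategy depends on the laws only through the agent's own, and is a best response under both profiles.

**Dependence on coverage.** Truthfulness needs neither coverage nor Assumption 2.3. Revenue needs coverage of deviations, because the rent owed to a type is determined by what that type could obtain by lying.

**Comparison to related work.** Suppose one accepts approximate truthfulness and evaluates revenue under honest reports, as Lyu et al. (2022) do. Then one can certify by $\lambda(M)\le\eta^2$ and run $\hat M$ itself, and Lemmas A.1 and A.2 give the rate $\tilde O(K^{-1/2})$. Theorem 4.2 shows that no such rate survives once agents act on their small incentives to deviate. Our theorem does not subsume that of Lyu et al. Their incentive notion is an approximate dominant-strategy one, they allow general classes of value functions, and they do not need a null allocation.

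## 5 Proof Sketch

The filler gives an honest agent's outputs exactly the law $x^*$, whichever admissible law he has. Every other agent therefore faces exactly his one-agent problem, which no report can alter. The mechanism solves that problem on his behalf, so honesty is optimal.

The surcharges keep the demand for each sequence of surrogates below $\nu$, which leaves room for the filler. Flags handle poorly covered states, where demand cannot be predicted. A flag excludes only the other agents, so nobody gains by avoiding one.

Three losses set the rate. The discount costs $\eta$. The entropy bonus can move an agent to cheaper options, which costs $\tau/\eta$. Finally, a model error $\xi$ changes demand by a factor of about $1+\xi/\tau$, and the mechanism must hold that much capacity in reserve. Balancing $\eta+\tau/\eta+\xi/\tau$ gives $\xi^{1/3}$, which is $K^{-1/6}$ when $\xi\approx K^{-1/2}$. With one agent, demand need not be stable, and the loss is $\eta+\xi/\eta$.

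The two-agent lower bound forces the same three-way choice. Agent 1 has $N$ nested quality levels and a weak taste, of size $w$, between two variants of the good. An undetectable bias $g$ shifts this taste.

- If he sorts by taste, the demand for the two variants is unbalanced by $g/w$, and agent 2 collects this imbalance as rent.
- Pooling tastes creates a rent $w$ at every level, which accumulates to $Nw$.
- Breaking the chain of levels costs $1/N$.

With $N=g^{-1/3}$ and $w=g^{2/3}$, all three losses equal $g^{1/3}$.

## 6 Discussion

Optimal dynamic mechanisms can be learned with exact incentives and without any description of their form, but at slower rates than optimal policies.

Several limitations remain. Our algorithm is not computationally efficient. Its surcharges need not lie in $[-B,B]$, and individual rationality holds in expectation at each step, not ex post. An agent is only weakly motivated to report the parts of his law that do not affect his own choices, such as his initial distribution. Finally, we do not know the optimal exponent for several agents under unilateral coverage alone. Our results place it between $6$ and $14$.

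## Appendix A. Proof of Theorem 4.1

### A.1 Concentration and Change of Law

**Lemma A.1.** With probability at least $1-\delta$, the profile $P$ is admissible, and every $M$ satisfying one of the three conditions of Theorem 4.1 is certified.

*Proof.* Fix $i$ and $h$. Given the contexts of agent $i$ at step $h$, the recorded shocks are independent. By Hoeffding's inequality, each entry of $\underline q$ exceeds that of $q$ with probability at most $e^{-2\iota}$. By Chernoff's bound, a context with $K\mu_{i,h}(c)\ge8\iota$ is seen fewer than $K\mu_{i,h}(c)/2$ times with probability at most $e^{-\iota}$.

The total failure probability is at most $n(H+1)m(d+1)e^{-\iota}\le\delta$. Outside this event, $P$ is admissible and the missing mass at context $c$ satisfies
$$\Gamma_{i,h}\le d\sqrt{8\iota/(K\mu_{i,h}(c))}.$$
This bound is trivial when $K\mu_{i,h}(c)<8\iota$. Condition 2 now gives $\Gamma\le\eta^3/(2H^2R\Lambda)=\xi/H$.

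If a distribution $\psi$ on contexts satisfies $\psi\le C\mu$, then
$$\sum_c\psi(c)/\sqrt{\mu(c)}\le\sqrt C\sum_c\sqrt{\psi(c)}\le\sqrt{Cm}.$$
Summing over at most $2nH$ transitions gives $\lambda(M)\le2nHd\sqrt{8\iota mC(M)/K}$. This is at most $\eta^2$ under condition 1. It is at most $\eta^7/(2nH^2R\Lambda)=\eta^2\zeta\xi$ under condition 3. ∎

**Lemma A.2.** Let $M$ be certified, and let $P',P''$ be admissible profiles. Then
$$|\mathrm{Rev}(M;P')-\mathrm{Rev}(M;P'')|\le2nR\eta^2.$$
If $M$ is $\gamma$-IC under $P'$, it is $(\gamma+4R\eta^2)$-IC under $P''$.

*Proof.* Every certified $M$ has $\lambda(M)\le\eta^2$. In the third case of the definition, this follows from $\lambda(M)\le n(H+1)\xi/H\le\eta^2$.

Fix one agent's strategy, and stop the run if he quits. Trajectories without leaks have the same probabilities under $P'$ and $P''$, and their total mass is at least $1-\eta^2$. His utility and his total payment lie in $[-R,R]$, so their expectations change by at most $2R\eta^2$. Apply this to honest reporting and to each deviation. ∎

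On the event of Lemma A.1, each comparator $M$ in the theorem is therefore a candidate for $\hat M$. Hence
$$\mathrm{Rev}(\hat M;\hat P)\ge\mathrm{Rev}(M;P)-2nR\eta^2. \tag{3}$$

### A.2 One Agent

Every behavior of the agent induces a strategy in the discounted base mechanism, and honesty induces an optimal one. So the learned mechanism is truthful at every law.

Let $\mathfrak s$ be that optimal strategy, and let $\mathfrak t_0$ be honest reporting in $\hat M$. Write $u$ and $\mathrm{pay}$ for expected utility and payment under $P$ at undiscounted prices. Optimality gives
$$u(\mathfrak s)+\eta\,\mathrm{pay}(\mathfrak s)\ge u(\mathfrak t_0)+\eta\,\mathrm{pay}(\mathfrak t_0).$$
Lemma A.2 gives $u(\mathfrak s)\le u(\mathfrak t_0)+8R\eta^2$, so $\mathrm{pay}(\mathfrak s)\ge\mathrm{Rev}(\hat M;P)-8R\eta$. By Lemma A.2 and (3), the revenue $(1-\eta)\,\mathrm{pay}(\mathfrak s)$ is at least
$$\mathrm{Rev}(M;P)-4R\eta^2-9R\eta\ge\mathrm{Rev}(M;P)-\varepsilon.$$

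### A.3 Surcharges and Calibration

From now on $n\ge2$. Exit is always available, $\alpha\ge0$ and $\tau\Lambda\le1$. Induction in (1) therefore gives $0\le V^P\le(H-h+1)(B+2)$ at step $h$, for every law $P$.

*Proof of Lemma 3.1.* Choose $\bar\alpha$ so that $e^{(2R-\bar\alpha)/\tau}$ is smaller than every positive value of $\nu$. On the box of pairs with $0\le\alpha\le\bar\alpha$ and $0\le\phi\le1$, consider the map
$$\alpha\mapsto\min\{\bar\alpha,\ (\alpha+L-\nu)_+\},\qquad \phi\mapsto1-\frac1{\max\{1,F/(\zeta\nu)\}}.$$
The function $W$ does not depend on $(\alpha,\phi)$, and $\hat\pi$ depends on them continuously. So the map is continuous, and Brouwer's theorem gives a fixed point.

Suppose $\alpha(\omega,\sigma)=\bar\alpha$ at the fixed point. Comparing $\sigma$ with $\mathsf{exit}$ in (1) gives $L(\omega,\sigma)\le e^{(2R-\bar\alpha)/\tau}<\nu(\omega,\sigma)$. The map would then decrease this coordinate, a contradiction. Thus $\alpha=(\alpha+L-\nu)_+$, which is the claimed condition. ∎

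**Lemma A.3.** If $P$ is admissible and $W(\theta,\omega)\le\xi$, then $\pi^P(o\mid\theta,\omega)\le e^{\eta/H}\hat\pi(o\mid\theta,\omega)$ for every option $o$.

*Proof.* We show by backward induction that $|Q^P-Q^{\hat P}|\le RW$ at every state. This implies $|V^P-V^{\hat P}|\le RW$.

Let $Y^P\in[0,R]$ be the bracketed term in the definition of $Q^P$. For fixed $\theta,\sigma,a$, summing over $\theta'$,
$$\sum P_hY^P-\sum\hat P_hY^{\hat P}=\sum\underline P_h\,(Y^P-Y^{\hat P})+\sum(P_h-\underline P_h)Y^P-\sum(\hat P_h-\underline P_h)Y^{\hat P}.$$
By induction, the first term is at most $R\sum\underline P_hW$ in absolute value. Each of the last two sums lies in $[0,R\Gamma_h]$. Averaging over $a$ and using the recursion for $W$ completes the induction.

The ratio of the two policies is therefore at most $e^{2R\xi/\tau}=e^{\eta/H}$. ∎

**Lemma A.4 (Calibration).** For an admissible law, $x\le x^*$. An honest agent with this law, who is not cut off and receives the allocations in $\omega$, outputs the reports in $\omega$ followed by $o$ with probability exactly $x^*(\omega,o)$.

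*Proof.* Expand $x(\omega,o)$ as a sum over type sequences, and compare it with the process that defines $L$ and $F$. Unleaked transitions have weight $\underline P$ in both processes, and a leak has total weight $\Gamma$ in both. The removal probabilities also agree.

Every report that is output without the filler is drawn at a step that is not risky. By Lemma A.3, the product of the policy weights is at most $e^\eta$ times its counterpart under $\hat\pi$. Since $\chi=e^{-\eta}\beta^H$, Lemma 3.1 gives
$$x(\omega,\sigma)\le\beta^HL(\omega,\sigma)\le\beta^h\nu(\omega,\sigma),$$
$$x(\omega,\mathsf{flag})\le\beta^H\bigl(1-\phi(\omega)\bigr)F(\omega)\le\zeta\beta^{h-1}\nu(\omega).$$

The second claim follows by induction on $h$. The reports in $\omega$ are output with probability $\beta^{h-1}\nu(\omega)=\sum_ox^*(\omega,o)$. Of this mass, $x(\omega,o)$ produces $o$ directly. The remaining mass, $\sum_o(x^*-x)(\omega,o)$, uses the filler and contributes $(x^*-x)(\omega,o)$ to each $o$. ∎

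### A.4 Truthfulness

Fix an agent $i$ with an arbitrary law and an arbitrary strategy, and let the others be honest. If another agent's law is inadmissible, agent $i$ is cut off at step 1. His utility is then zero whatever he does. So assume that the other laws are admissible.

An agent $j\ne i$ affects the rest of the run only through his outputs. Consider a history through step $h$ in which no agent $j\ne i$ has flagged. Its probability is a product of three kinds of factors:

- the allocation probabilities of $\hat M$;
- the probabilities of agent $i$'s own types, messages and draws;
- for each $j\ne i$, the probability of his outputs given his allocations.

By Lemma A.4, the factor for $j$ is $\beta^h\nu_j(\omega_j,\sigma_j)$. This remains true if agent $i$ flags at some earlier step, because the later outputs are then drawn from the conditional distributions of the same law.

Consequently, given everything agent $i$ has seen and done, he escapes being cut off at each step with probability $\beta^{n-1}$. Conditional on this, the other outputs evolve like honest reports under $\hat P$. His allocation therefore has distribution $\kappa_i$.

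So, if he is made live, he faces exactly the one-agent problem. His messages affect his payoff only by selecting the distribution $\pi$ at each step. Quitting is equivalent to choosing the point mass on $\mathsf{exit}$. The identity
$$\tau\log\sum_oe^{Q(o)/\tau}=\max_\pi\Bigl\{\sum_o\pi(o)Q(o)+\tau\,\mathrm{Ent}(\pi)\Bigr\}$$
and backward induction show that $\pi^{P_i}$ is optimal among all history-dependent strategies. Honest reporting implements $\pi^{P_i}$. This proves truthfulness for every data set and every profile of laws.

### A.5 Revenue

Assume that $P$ is admissible, and fix an agent.

**Risky steps and removals are rare.** Let $\rho=\sum_\omega\kappa(\omega)F(\omega)$. This is the probability of a risky step under $\hat\pi$ and $\hat P$ without cut-offs. We claim that
$$\rho\le\eta^2,\qquad\sum_\omega\kappa(\omega)\nu(\omega)\phi(\omega)\le\eta^2. \tag{4}$$

Suppose first that $\Gamma\le\xi/H$ everywhere. Then $W\le\xi$, so only leaks are risky and $\rho\le\xi$. Since $L\le\nu$, we also have $F(\omega)\le(\xi/H)\nu(\omega)\le\zeta\nu(\omega)$. Hence $\phi=0$.

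Suppose instead that $\lambda(\hat M)\le\eta^2\zeta\xi$. Consider the strategy in $\hat M$ that follows $\hat\pi$, with removals, until $W>\xi$ for the first time, and then maximizes the probability of a leak. It leaks with probability at least $\xi\rho$, so $\rho\le\eta^2\zeta$. Since $\phi\le F/(\zeta\nu)$, both parts of (4) follow.

**Revenue under $\hat P$.** Regard exit, removal and cut-off as quitting. Strategies in the one-agent problem then become strategies in $\hat M$. We compare three of them:

- $\mathfrak s$ follows $\hat\pi$, with removals and cut-offs;
- $\mathfrak t$ reports the true type, with removals and cut-offs;
- $\mathfrak t_0$ reports the true type and never stops.

Write $u$ and $\mathrm{pay}$ for expected utility and payment in $\hat M$ under $\hat P$, and $A$ for expected surcharges. The total bonus is at most $H\tau\Lambda\le R\eta^2$. Optimality of $\hat\pi$ therefore gives
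$$u(\mathfrak s)+\eta\,\mathrm{pay}(\mathfrak s)-A(\mathfrak s)+R\eta^2\ \ge\ u(\mathfrak t)+\eta\,\mathrm{pay}(\mathfrak t)-A(\mathfrak t).$$
By the equality case of Lemma 3.1, with $h$ denoting the step of $\omega$,
$$A(\mathfrak s)=\sum_{\omega,\sigma}\beta^{(n-1)h}\kappa(\omega)\,\nu(\omega,\sigma)\,\alpha(\omega,\sigma)\ge A(\mathfrak t).$$

By (4), the strategy $\mathfrak t$ is stopped with probability at most $nH\zeta+\eta^2=2\eta^2$. Hence
$$u(\mathfrak t)+\eta\,\mathrm{pay}(\mathfrak t)\ge u(\mathfrak t_0)+\eta\,\mathrm{pay}(\mathfrak t_0)-2R\eta^2.$$
Finally, $u(\mathfrak s)\le u(\mathfrak t_0)+4R\eta^2$ by the choice of $\hat M$. Combining these four inequalities gives
$$\mathrm{pay}(\mathfrak s)\ge\mathrm{pay}(\mathfrak t_0)-7R\eta.$$

**Revenue under $P$.** By Section A.4, an honest live agent follows $\pi^P$ in the one-agent problem under $P$. As in Lemma A.4, each path without a risky step is at most $e^\eta$ times as likely as under $(\hat P,\hat\pi)$. The same comparison shows that a risky step occurs with probability at most $e^\eta\rho$.

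The two path distributions are therefore within total variation distance $e^\eta-1+e^\eta\eta^2\le3\eta$. So his expected base payment is at least $\mathrm{pay}(\mathfrak t_0)-13R\eta$.

The seller collects this amount multiplied by $\chi(1-\eta)\ge1-3\eta$. She also collects nonnegative surcharges and pays a bonus of at most $R\eta^2$. Her revenue from this agent is at least $\mathrm{pay}(\mathfrak t_0)-17R\eta$. Summing over agents and using (3),
$$\mathrm{Rev}(M^{\rm out};P)\ge\mathrm{Rev}(M;P)-2nR\eta^2-17nR\eta\ge\mathrm{Rev}(M;P)-\varepsilon.\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

All instances have $H=1$ and known initial distributions. In Theorem 4.2, the next type of agent 1 is a coin $z\in\{\pm1\}$ that is independent of everything else. The two laws, indexed by $b$, differ only in the mean of this coin. We use rewards and prices in $[0,7]$. Dividing them by $7$ changes only the constant $c$.

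The two means will be $\{0,g\}$ or $\{-g,g\}$, with $g\le1/(5\sqrt K)$. The KL divergence between the two data distributions is at most $3Kg^2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

It therefore suffices to show that no single mechanism is truthful under both laws and has small suboptimality under both. The learner's two success probabilities then sum to at most $5/4$, so one failure probability is at least $3/8$.

Fix a mechanism that is truthful under both laws. Let $v^b(t,a)$ be the expected reward of type $t$ under law $b$, and let $U^b(t)$ be its expected utility from honest reporting. Every type of positive probability can quit, or can send the message of another pair $(b',t')$. Hence
$$U^b(t)\ge0,\qquad U^b(t)\ge U^{b'}(t')+\mathbb E\bigl[v^b(t,a)-v^{b'}(t',a)\bigr], \tag{5}$$
where $a$ is the allocation that results from the message $(b',t')$.

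### B.1 Proof of Theorem 4.2 for One Agent

Let $N=\lceil K^{1/4}\rceil$ and $g=1/(32N^2)$. The coin has mean $bg$, where $b\in\{0,1\}$. The type $k$ is uniform on $[N]$. Allocation $a\in[N]$ gives reward $1+a/N+z\,\mathbf 1\{a<k\}$ if $a\le k$, and zero otherwise.

Under both laws, the best allocation for type $k$ is $a=k$, and any other loses at least $1/(2N)$. Let $S=\mathbb E[1+k/N]$. The prices $1+a/N$ earn $S$ under law $0$. The prices $1+a/N-ag$ earn at least $S-Ng$ under law $1$.

Suppose the suboptimality under law $1$ is at most $1/(32N)$. Let $x_k$ be the probability that type $k$ receives $a=k$ under that law. Revenue is at most welfare, so
$$\frac1{2N}\cdot\frac1N\sum_k(1-x_k)\le\frac1{32N}+Ng,\qquad\text{and hence}\qquad\sum_k(1-x_k)\le\frac N8.$$

We have $v^1(k+1,\cdot)\ge v^1(k,\cdot)$, with a gap of $g$ at $a=k$. By (5), $U^1(k+1)\ge U^1(k)+gx_k$. It follows that $U^1(k)\ge g(k-1-N/8)$.

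Inequality (5) also gives $U^0(k)\ge U^1(k)-g$. For $N\ge12$, the suboptimality under law $0$ is therefore at least
$$\mathbb E\,U^0(k)\ge g\Bigl(\frac{3N}8-\frac32\Bigr)\ge\frac{gN}4=\frac1{128N}.\qquad∎$$

### B.2 Proof of Theorem 4.2 for Two Agents

Let $N=\lceil2K^{1/6}\rceil$, $g=N^{-3}$, $w=Ng$ and $J=\lceil2\log_2N\rceil$. The coin has mean $bg$, where $b\in\{\pm1\}$.

**The environment.** Agent 1 can receive a pair $(a,s)\in[N]\times\{\pm1\}$. Agent 2 can receive a pair $(\ell,s)\in\{0,\dots,J\}\times\{\pm1\}$. If both are served, their *sides* $s$ must agree. Let $s_i$ be the side of agent $i$, with $s_i=0$ if he receives $\bot$.

Agent 1 has a level $k$ that is uniform on $[N]$. His reward is a base value plus $zs$. Given $k$, he is one of two kinds.

- With probability $1/2$ he is *flexible*, with a taste $y$ that is uniform on $\{jg:j\in\mathbb Z,\ |j|\le N\}$. His base value is
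$$2+(2+a/N)\,\mathbf 1\{a\le k\}+ys.$$
- With probability $1/4$ for each $e\in\{\pm1\}$ he is the *anchor* $(k,e)$. His base value is
$$2+(2+a/N)\,\mathbf 1\{a<k\ \text{ or }\ (a,s)=(k,e)\}.$$

Agent 2 has a type $(\ell,e)$ with a known distribution. The sign $e$ is uniform and independent of $\ell$. Level $\ell<J$ has probability $2^{-\ell-1}$, and level $J$ has probability $2^{-J}$. He values $(\ell,s)$ at $1+2\ell/J$. He values $(\ell-1,s)$ at $1+2(\ell-1)/J+es/J$. Everything else is worth zero to him.

Let $D^b$ be the expected sum of the two agents' maximum values, minus the revenue, under law $b$. It is the sum of four nonnegative terms: each agent's expected utility, and each agent's expected loss of value relative to his best allocation. Put $D=D^++D^-$.

**Step 1: a seller who knows $b$ achieves $D^b\le2N^{-2}$.** Offer agent 1 the price $4+a/N+bgs$ for $(a,s)$. It is optimal for the anchor $(k,e)$ to take $(k,e)$. It is optimal for a flexible type to take $(k,\operatorname{sign}y)$, with a fair random side if $y=0$. Then $\mathbb Es_1=0$.

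Give agent 2 his reported level, on the side chosen by agent 1, at price $1+2\ell/J$. Honesty and understating his level by one both give him zero utility. Every other level gives him less. So the mechanism is $0$-IC, and it has $D^b\le w+g\le2N^{-2}$.

We now return to the mechanism that is truthful under both laws.

**Step 2: imbalance between the sides is costly.** Fix $b$. For a type $t=(\ell,e)$ of agent 2, let $f(t)$ be the probability that he does not receive level $\ell$. Let
$$I(t)=\mathbb E\bigl[s_2\,\mathbf 1\{\text{he receives level }\ell\}\mid t\bigr].$$
Missing his level loses at least $1/J$, so $\mathbb Ef\le JD^b$.

For $\ell<J$, the type $(\ell+1,e')$ can imitate $t$. Its utility is therefore at least $e'I(t)/J-3f(t)$. Each of the two types at level $\ell+1$ has at least a quarter of the total probability of level $\ell$. Take the better sign $e'$, average over $e$, and sum over $\ell$. The expected utility of agent 2 is then at least
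$$\tfrac14\,\mathbb E\bigl[(|I|/J-3f)\,\mathbf 1\{\ell<J\}\bigr].$$
It is also at most $D^b$. Hence $\mathbb E|I|\le7J^2D^b+2^{-J}$.

The sides agree whenever agent 1 is served and agent 2 receives his own level. Agent 1 is unserved with probability at most $D^b$. Therefore
$$|\mathbb E_b\,s_1|\le\mathbb E|I|+\mathbb Ef+D^b\le9J^2D^b+N^{-2}. \tag{6}$$

**Step 3: sorting by taste creates imbalance.** Let $S^b(t)$ be the expectation of $s_1$ when agent 1 sends the message $(b,t)$. Suppose $v^b(t,\cdot)-v^{b'}(t',\cdot)$ is a positive multiple of $s_1$. Adding the two corresponding inequalities (5) gives $S^b(t)\ge S^{b'}(t')$.

Thus $S^+(t)\ge S^-(t)$ for every anchor. For flexible types, $S^+(k,y)\ge S^-(k,y+g)$ whenever $y<w$, and
$$\Delta_k:=S^+(k,w)-S^-(k,-w)\ge0.$$
It follows that $\sum_y\bigl(S^+(k,y)-S^-(k,y)\bigr)\ge\Delta_k$.

Each flexible type has probability at least $1/(6N^2)$. By (6),
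$$\sum_k\Delta_k\le6N^2\,(\mathbb E_+s_1-\mathbb E_-s_1)\le54J^2N^2D+12. \tag{7}$$

**Step 4: without sorting, rents accumulate.** Consider the anchor $(k,e)$ under law $e$. Let $T_k^e$ be its utility, and let $f_k^e$ be the probability that it does not receive $(k,e)$. Put $T_k=(T_k^++T_k^-)/2$ and $f_k=f_k^++f_k^-$.

Each anchor has probability $1/(4N)$, and any other allocation loses it at least $1/N$. Hence
$$\sum_kf_k\le4N^2D,\qquad\sum_kT_k\le2ND. \tag{8}$$

Let $U_k^e$ be the utility of the flexible type $(k,ew)$ under law $e$. Its value exceeds that of the anchor $(k,e)$ by at least $ews_1$ on every allocation. By (5),
$$U_k^e\ge T_k^e+w(1-2f_k^e).$$

Let $U_k^0$ be the utility of the flexible type $(k,-g)$ under law $+$. This type is indifferent between the sides. It can imitate either of the two extreme flexible types, and averaging the two resulting inequalities gives
$$U_k^0\ge\frac{U_k^++U_k^-}2-\frac{w+g}2\,\Delta_k\ge T_k+w(1-f_k-\Delta_k).$$

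The anchor $(k+1,e)$ under law $e$ can imitate this indifferent type, so $T_{k+1}^e\ge U_k^0+eg\,S^+(k,-g)$. Averaging over $e$ gives
$$T_{k+1}\ge T_k+w(1-f_k-\Delta_k). \tag{9}$$

**Step 5: conclusion.** Suppose that $N\ge200$ and $D\le1/(1000J^2N)$. By (7) and (8),
$$\sum_k(f_k+\Delta_k)\le58J^2N^2D+12\le N/8.$$
Then (9) gives $T_k\ge w(k-1-N/8)$, so $\sum_kT_k\ge wN^2/4=1/4$. By (8), $D\ge1/(8N)$, a contradiction.

Thus $D>1/(1000J^2N)$. By Step 1, the suboptimalities under the two laws sum to at least $D-4N^{-2}$. For large $K$, one of them is at least $c\,K^{-1/6}/\log^2K$. ∎

### B.3 Proof of Proposition 4.3

The type is uniform on $\{0,1\}$, and $\mathcal A=\{0,1,\bot\}$. Type $0$ values allocation $0$ at $1/4$ and allocation $1$ at $0$. Type $1$ values allocation $1$ at $1$. His reward from allocation $0$ is his next type, which equals $b\in\{0,1\}$ under law $b$. All other transitions are the same under both laws.

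The behavior policy never gives allocation $0$ to type $1$ and is otherwise uniform. The data therefore have the same distribution under both laws.

Under law $0$, giving allocation $a$ to type $a$ at prices $1/4$ and $1$ extracts the full surplus of $5/8$. Under law $1$, selling only allocation $1$ at price $1$ earns $1/2$. Both mechanisms use only covered pairs.

Consider a mechanism that is truthful under both laws. Let $X$ be the larger of the two probabilities with which type $0$ receives allocation $0$. By (5), $U^1(1)\ge3X/4$. The revenue under law $1$ is then at most
$$\tfrac12\bigl(X/4+1-3X/4\bigr)=\tfrac12-X/4.$$
The same computation for law $1$ alone shows that $1/2$ is optimal there. The revenue under law $0$ is at most $5/8-(1-X)/8$.

So one of the two suboptimalities is at least $\max\{X/4,(1-X)/8\}\ge1/12$. The data do not distinguish the laws, so the learner fails under one of them with probability at least $1/2$. ∎
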